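\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}

\title{Sparse Isotonic Regression under an Unknown Design:\\ The Complexity Is $d^{\Theta(s^{1/3})}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse isotonic regression, the mean response is a monotone function of $s$ unknown features out of $d$. If the features are independent, the active ones can be found one at a time. We determine how much search is needed when the design is unknown and its density is only bounded above and below. We give an algorithm that reaches any fixed accuracy in time $d^{O(s^{1/3})}$ from $O(\log d)$ samples, up to factors that do not depend on $d$. We prove that every statistical query algorithm has cost $d^{\Omega(s^{1/3})}$, even with no noise and a density within one percent of uniform. Both bounds come from an unconditional result: under such designs, a nonconstant monotone label always depends on some $O(s^{1/3})$ features, and it can be independent of every $cs^{1/3}$ features. For densities within a factor $e^{\pm\delta}$ of uniform, we show that the transition from nearly linear to superpolynomial cost in $d$ occurs at $\delta\asymp\log s/\sqrt s$.
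\end{abstract}

\section{Introduction}
Order the cube $[0,1]^d$ coordinate by coordinate, and call a function \emph{monotone} if it is nondecreasing for this order. In the \emph{sparse isotonic regression problem} of Gamarnik and Gaudio \cite{GG19}, we observe independent copies of a pair $(X,Y)$ whose regression function $f(x)=\E[Y\mid X=x]$ is monotone and depends only on an unknown set $A$ of $s$ \emph{active} coordinates. The task is to estimate $f$ when $d$ is much larger than $s$.

Two algorithms are analyzed in \cite{GG19}, both for uniformly distributed $X$. The first is an integer program over all $\binom ds$ supports. The second finds the active coordinates one at a time by linear programming. It works because, for independent features, every coordinate that affects a monotone function is correlated with it. However, features such as the gene expression levels studied in \cite{GG19} are dependent, and their law is unknown. The usual assumption in nonparametric regression is only that the design density is bounded above and below; see \cite{HWCS19} for the isotonic case. Dependence can then cancel a monotone effect, and it is not clear whether monotonicity saves any of the search.

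Our goal is to settle this question. Suppose that the density lies between $e^{-\delta}$ and $e^{\delta}$, for a fixed $\delta>0$. We prove that the number of coordinates that must be examined jointly is of order $s^{1/3}$. Consequently, estimation to a fixed accuracy has complexity
\[
d^{\,\Theta(s^{1/3})}\qquad\text{for } s\to\infty,\quad s\le \log d/\log\log d .
\]
The upper bound is the running time of an explicit algorithm. It holds however large the constant $\delta$ is, and it allows any dependence among the inactive features. The lower bound holds for all statistical query algorithms, a class that contains ours, however small $\delta$ is. We also let $\delta$ tend to zero. The exponent has order $(\delta^2s)^{1/3}$ as long as $\delta^2s\ge\log^3s$. It is unbounded when $\delta\gg\log s/\sqrt s$, and one coordinate at a time suffices when $\delta\le c\log s/\sqrt s$.

The exponent $1/3$ has a short explanation. A bounded monotone function may have total influence of order $\sqrt s$, and may then have much of its variance in interactions of that order. Now bias every coordinate upward. The total influence is controlled by the derivative of the mean with respect to the bias, so it is $O(1/\beta)$ at some bias in $[0,\beta]$. The bias itself can be simulated by a weight with interactions of order $\beta^2s$. The two orders balance at $\beta=s^{-1/3}$. Our lower bound shows that nothing does better than this reweighting.

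Under the uniform law on the Boolean cube, monotone functions of $s$ relevant variables are learned from single-coordinate correlations \cite{MOS04}, and general ones can be learned in time roughly $d^{0.6s}$ \cite{V15}. Chandrasekaran and Klivans \cite{CK25} treat Markov random fields with randomly perturbed external fields, whereas our designs are worst-case. The sample complexity of variable selection is studied in \cite{CD12,BHK25}. Xu, Chen and Lafferty \cite{XCL16} give conditions on the design under which additive screening is faithful for convex functions. We know of no earlier $d^{o(s)}$ algorithm for our problem, although the $O(\sqrt s)$ influence bound of Bshouty and Tamon \cite{BT96} would suggest the exponent $\sqrt s$. The closest work is that of Dachman-Soled et al.\ \cite{DFTWW15}. They keep the design uniform, allow the labels to be corrupted, and prove a statistical query lower bound with exponent of order $\sqrt s/\log s$. Our upper bound shows that an unknown design is strictly easier than such corruption. Our lower bound follows them in combining small low-degree weight with hypercontractivity and duality.

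Section \ref{sec:alg} describes the model and the algorithm. Section \ref{sec:upper} states the guarantees for estimation and support recovery, and Section \ref{sec:lower} states the matching hardness results. The proofs are in the appendices.

\section{Algorithms for an unknown design}\label{sec:alg}
We assume that $X\in[0,1]^d$ and $Y\in[0,1]$, and that $f=\E[Y\mid X=\cdot\,]$ is monotone and depends only on $x_A$, where $|A|=s\ge2$. This includes the Noisy Output Model of \cite{GG19}. It also includes their Noisy Input Model $Y=f_0(X+W)$, with target $f(x)=\E f_0(x+W)$. The error of an estimator is $\|\hat f-f\|_P^2$, where $\|\cdot\|_P$ is the $L_2$ norm under the law $P$ of $X$.

\begin{assumption}\label{ass}
Conditionally on $X_{A^c}$, the vector $X_A$ has a density on $[0,1]^A$ with values in $[e^{-\delta},e^{\delta}]$.
\end{assumption}

The law of $X_{A^c}$ is arbitrary, and $P$ is unknown. We fix $\delta_0\ge1$ and consider $0\le\delta\le\delta_0$. Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $\delta_0$ and may change from one occurrence to the next.

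\subsection{Statistical query algorithms}
A \emph{statistical query} algorithm \cite{K98,FGRVX17} with tolerance $\tau$ adaptively chooses functions $\phi(x,y)\in[-1,1]$. For each one, it receives an arbitrary number within $\tau$ of $\E\phi(X,Y)$. If it makes at most $Q$ queries, its \emph{cost} is $Q/\tau^2$. This corresponds to computing $Q$ averages over $\tau^{-2}$ samples.

\begin{definition}
Let $\mathrm{SQ}(s,d,\delta,\epsilon)$ be the infimum of the costs of randomized statistical query algorithms that achieve $\|\hat f-f\|_P^2\le\epsilon$ with probability at least $1/2$, for every law in the model and all valid answers.
\end{definition}

\subsection{The Stagewise Algorithm}
The Stagewise Algorithm of order $k$ keeps a set $B$ of selected coordinates and a fit $g$ that depends only on $x_B$. In each round, it looks for a set $S$ of at most $s$ coordinates, \emph{at most $k$ of them outside $B$}, such that $g(X)$ and $X_S$ together predict the residual $Y-g(X)$. If it finds one, it corrects $g$ and adds $S$ to $B$. Otherwise it stops. The correction step is that of multicalibration \cite{HKRR18}, and adding $k$ coordinates at a time is the idea behind leap complexity \cite{ABM23}. The size of $B$ stays bounded independently of $d$, so the work grows as $d^k$. Appendix \ref{app:alg} has the details (Algorithm \ref{alg}). The main question is how large $k$ must be to prevent the algorithm from stopping early.

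\section{Results on estimation}\label{sec:upper}
\subsection{Visibility of monotone functions}
We write $\mu$, $\int$ and $\|\cdot\|$ for the uniform measure on $[0,1]^s$, its integral and its $L_2$ norm. A function has \emph{degree} at most $k$ if it is a sum of functions that each depend on at most $k$ coordinates.

\begin{definition}[Visibility]
For bounded functions $F$ and $q$ on $[0,1]^s$, let
\[
J(F,q)=\min_{e^{-\delta}\le p\le e^{\delta}}\int pFq=e^{-\delta}\int(Fq)_+-e^{\delta}\int(Fq)_- ,
\]
where the minimum is over measurable functions $p$. The \emph{visibility of $F$ at order $k$} is
\[
\Gamma_k(F)=\sup\{J(F,q):\ q\text{ has degree at most }k,\ \|q\|\le1\}.
\]
\end{definition}
Positive visibility means that a single test function of degree $k$ detects $F$ under every admissible design.

\begin{theorem}\label{thm:vis}
Let $0<\epsilon<1$, and let $F:[0,1]^s\to[-1,1]$ be monotone with $\|F\|^2\ge\epsilon$. Then $\Gamma_k(F)\ge\epsilon s^{-Ck}$ in each of the following cases:
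\begin{enumerate}
\item[(a)] $k=\lceil C(s\log^2(2e/\epsilon))^{1/3}\rceil$;
\item[(b)] $k=\lceil C(1+\delta^2s)^{1/3}\rceil$;
\item[(c)] $k=1$ and $\delta\le c\log s/\sqrt s$.
\end{enumerate}
In cases (b) and (c) the constants may also depend on $\epsilon$, but they do not if $F$ takes at most two values.
\end{theorem}

\subsection{Statistical consistency and support recovery}
Let $\Var_i$ denote the variance over a uniform $x_i$, with the other coordinates fixed.

\begin{theorem}\label{thm:alg}
Suppose that Assumption \ref{ass} holds. Let $0<\epsilon<1$, and let $k$ be given by any case of Theorem \ref{thm:vis} with $\epsilon'=e^{-\delta_0}\epsilon/8$ in place of $\epsilon$. If $f$ takes at most two values, the constants for two-valued functions may be used. Put $m=\lceil(s^k/\epsilon)^{C}\rceil$ and $K=m^{Cs}$, where $C$ has the same dependence as in the chosen case.

Then Algorithm \ref{alg} is a statistical query algorithm of cost at most $Kd^k$, and its output satisfies
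\[
\|\hat f-f\|_P^2\le\epsilon,\qquad |B|\le sm^2,\qquad B\supseteq\Big\{i\in A:\int\Var_if>e^{\delta}\epsilon\Big\}.
\]
Given $K\log d$ samples, it runs in time $Kd^k\log d$ and meets these guarantees with probability at least $1-1/d$.
\end{theorem}

The algorithm does not use the direction of monotonicity. By reflecting coordinates, the theorem also holds when $f$ increases in some active coordinates and decreases in the others, with unknown directions. Letting $\epsilon\to0$ slowly in case (b) gives the following consequence. It covers monotone classification with random label flips, and binary functions with bounded additive noise.

\begin{corollary}
Fix $s$ and $\delta$, and suppose that $f$ takes two values. If $d\to\infty$ and $n=\omega(\log d)$, then a consistent estimator can be computed from $n$ samples in time $n\,d^{O(s^{1/3})}$.
\end{corollary}

\section{Results on hardness}\label{sec:lower}
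\subsection{Hiding a monotone function}
\begin{theorem}\label{thm:hide}
There is a universal constant $c_0>0$ with the following property. Let $0<\delta\le1$, and let $k\ge1$ be an integer such that
\begin{equation}\label{eq:cond}
k\,(k+\log s)^2\le c_0\,\delta^2s .
\end{equation}
Then there are a monotone $f:[0,1]^s\to\{0,1\}$ and a density $p$ with $|p-1|\le\delta/2$ such that, for $X\sim p$ and every set $T$ of at most $k$ coordinates, the pair $(X_T,f(X))$ is uniform on $[0,1]^T\times\{0,1\}$.
\end{theorem}

Since $\delta\le1$, this density lies in $[e^{-\delta},e^\delta]$. Append $d-s$ independent uniform features, and set $Y=f(X)$. Then any $k$ features, together with the response, have exactly the law of pure noise. In particular, the sequential linear program of \cite{GG19} fails at every sample size. Its first step selects a coordinate with the most pairs concordant with $Y$. By exchangeability, if ties are broken at random, this coordinate is active with probability at most $s/(d-s+1)$.

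Theorems \ref{thm:vis} and \ref{thm:hide} give a sharp statement that involves no model of computation.

\begin{corollary}\label{cor:order}
Let $k^\star(s,\delta)$ be the least $k$ with the following property: whenever $X$ has a density on $[0,1]^s$ with values in $[e^{-\delta},e^\delta]$, and $f(X)\in\{0,1\}$ is a monotone label that is not almost surely constant, there is a set $T$ with $|T|\le k$ such that $f(X)$ and $X_T$ are dependent. Then
\[
c\,\min\Big\{\frac{\delta^2s}{\log^2s},\ (\delta^2s)^{1/3}\Big\}\le k^\star(s,\delta)\le C(1+\delta^2s)^{1/3},
\]
and $k^\star(s,\delta)=1$ for $\delta\le c\log s/\sqrt s$. In particular, $k^\star(s,\delta)=\Theta(s^{1/3})$ for every fixed $\delta>0$.
\end{corollary}

\subsection{Statistical query complexity}
\begin{theorem}\label{thm:sq}
If $0<\delta\le1$, $k\ge 1$ satisfies \eqref{eq:cond}, and $\epsilon<1/5$, then
\[
\mathrm{SQ}(s,d,\delta,\epsilon)\ge\tfrac14(d/s)^{k+1}-400 .
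\]
This holds even for noiseless binary responses, and for designs whose full $d$-dimensional density is within $\delta/2$ of $1$.
\end{theorem}

For comparison, the constant estimator $1/2$ always has error at most $1/4$. Combining Theorems \ref{thm:alg} and \ref{thm:sq} gives the main result.

\begin{corollary}\label{cor:main}
Fix $0<\epsilon<1/5$, and let $s\to\infty$ with $s\le\log d/\log\log d$.
\begin{enumerate}
\item[(i)] For every fixed $\delta>0$, we have $\mathrm{SQ}(s,d,\delta,\epsilon)=d^{\Theta(s^{1/3})}$.
\item[(ii)] More generally, if $\delta\le\delta_0$ and $\delta^2s\ge\log^3s$, then $\mathrm{SQ}(s,d,\delta,\epsilon)=d^{\Theta((\delta^2s)^{1/3})}$.
\item[(iii)] If $\delta\sqrt s/\log s\to\infty$, then $\mathrm{SQ}(s,d,\delta,\epsilon)=d^{\omega(1)}$. If $\delta\sqrt s/\log s$ is below a positive constant depending on $\epsilon$, then $\mathrm{SQ}(s,d,\delta,\epsilon)\le s^{O(s)}d$.
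\end{enumerate}
Up to a factor $\log d$, each upper bound also bounds the running time of Algorithm \ref{alg}.
\end{corollary}

\section{Conclusion}
Under an unknown design with bounded density, monotonicity reduces the search over supports from $d^{s}$ to $d^{\Theta(s^{1/3})}$, and no statistical query algorithm reduces it further. The ability to select one coordinate at a time survives perturbations of the density up to order $\log s/\sqrt s$.

Our results concern the exponent of $d$, and the factor $K$ is large. The computational lower bound is for statistical query algorithms, and we do not derive it from a cryptographic assumption. We leave open whether the exponent can be made independent of $\epsilon$ for all real-valued $f$. Its exact order is also open in the window $\log^2s\lesssim\delta^2s\ll\log^3s$, and when $\delta\to\infty$.

\appendix
\section{Algorithms}\label{app:alg}
Divide $[0,1]$ into $m$ intervals of equal length, and call their products \emph{cells}. The fit $g$ takes values in $\{0,1/m,\dots,1\}$. For $S\subseteq[d]$, let $\mathcal P(g,S)$ be the partition of $[0,1]^d$ according to the value of $g(x)$ and the cell that contains $x_S$. If $|S|\le s$, it has at most $(m+1)m^s$ parts. We use the tolerance $\tau=1/((m+1)m^{s+1})$, so that the errors over one partition sum to at most $1/m$.

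\begin{algorithm}[h]
\caption{Stagewise Algorithm of order $k$}\label{alg}
\begin{algorithmic}[1]
\Require Sparsity $s$, order $k$, resolution $m$
\Ensure An estimate $\hat f$ and a set of coordinates $B$
\State $g\gets0$, $B\gets\emptyset$
\For{$m^2+1$ rounds}
\State For each $S$ with $|S|\le s$ and $|S\setminus B|\le k$, and each $R\in\mathcal P(g,S)$, obtain an estimate $e_R$ of $\E[(Y-g(X))\one_R(X)]$ with tolerance $\tau$.
\State If every such $S$ has $\sum_{R\in\mathcal P(g,S)}|e_R|<2/m$, leave the loop.
\State Otherwise, take an $S$ whose sum is at least $2/m$. Add $\operatorname{sign}(e_R)/m$ to $g$ on each of its parts $R$, truncate $g$ to $[0,1]$, and set $B\gets B\cup S$.
\EndFor
\State Return $\hat f=g$ and $B$.
\end{algorithmic}
\end{algorithm}

The function $g$ is stored as the list of its corrections.

\section{Proofs for estimation}
We use the orthogonal Hoeffding decomposition $G=\sum_{T\subseteq[s]}G_T$ \cite[Chapter 8]{O14}. Here $G_T$ depends only on $x_T$, has mean zero in each of these coordinates, and satisfies $\|G_T\|_\infty\le2^{|T|}\|G\|_\infty$. Put
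\[
\Pi_rG=\sum_{|T|\le r}G_T,\qquad \En(G)=\sum_{i=1}^s\int\Var_iG=\sum_T|T|\,\|G_T\|^2 .
\]
Then
\begin{equation}\label{eq:proj}
\|G-\Pi_rG\|^2\le\En(G)/r,\qquad\|\Pi_rG\|_\infty\le(2s+1)^r\|G\|_\infty .
\end{equation}
The degree of a product is at most the sum of the degrees.

Let $\xi_i=\operatorname{sign}(x_i-1/2)$, and let $\E_i$ denote integration over $x_i$. Suppose that $\Phi\ge0$ is nondecreasing in $x_i$, and let $\Phi^\circ$ be its value at $x_i=1/2$. Then
\begin{equation}\label{eq:fiber}
\Var_i\Phi\le\E_i(\Phi-\Phi^\circ)^2\le\E_i\big|\Phi^2-(\Phi^\circ)^2\big|=\E_i[\xi_i\Phi^2].
\end{equation}
For nonincreasing $\Phi\ge0$, the same holds with $-\xi_i$ in place of $\xi_i$. Finally, the \emph{reflection} $F\mapsto-F(\one-\cdot\,)$ preserves monotonicity and visibility, and it exchanges the roles of $F_+$ and $F_-$.

We begin with case (a), which contains the main idea. Choosing a bias at which the influence is small is a standard step in the study of coarse thresholds \cite{F99}.

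\begin{proof}[Proof of Theorem \ref{thm:vis}(a)]
Let $\ell=\log(2e/\epsilon)$ and $w=(s\ell^2)^{1/3}$. If $\ell\ge s/8$, then $k\ge s$, and $q=F$ gives $\Gamma_k(F)\ge e^{-\delta}\epsilon$. So assume $\ell<s/8$. Then $w\ge\ell$ and $\beta_0:=(\ell/s)^{1/3}\le1/2$.

For $0\le\beta\le\beta_0$, let $\rho=\prod_i(1+\beta\xi_i)$, and let $\rho_{-i}$ be the same product without its $i$th factor. Put $a(\beta)=\int\rho F_+^2$ and $b(\beta)=\int\rho F_-^2$. By reflection, we may assume $a(0)\ge b(0)$, so that $a(0)\ge\epsilon/2$. Differentiating and using \eqref{eq:fiber},
\[
a'\ge\sum_i\int\rho_{-i}\Var_iF_+\ge0,\qquad -b'\ge\sum_i\int\rho_{-i}\Var_iF_-\ge0 .
\]
Since $a\le1$, it follows that $\int_0^{\beta_0}(a'-b')/a\,d\beta\le\log(2/\epsilon)+b(0)/a(0)\le\ell$. Fix a $\beta$ at which $a'-b'\le(\ell/\beta_0)a=wa$.

Let $\chi=\sqrt\rho$ and $G=\chi F$. Then $1\ge\|G\|^2=a+b\ge\epsilon/2\ge e^{-w}$. We can write $\chi=\prod_i(u+v\xi_i)$ with $u^2+v^2=1$ and $0\le v\le\beta$. Hence
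\[
\Var_iG=\rho_{-i}\Var_i(uF+v\xi_iF)\le\rho_{-i}\big(4\Var_iF_++4\Var_iF_-+2\beta^2\E_iF^2\big).
\]
Since $\rho_{-i}\le2\rho$ and $\beta^2s\le w$, summing over $i$ gives $\En(G)\le8w\|G\|^2$. Moreover,
\[
\|\chi-\Pi_r\chi\|^2=\mathbb P\big(\mathrm{Bin}(s,v^2)>r\big)\le2^{-r}e^{sv^2}\le2^{-r}e^{2w}\|G\|^2 .
\]
Let $\eta=e^{-2\delta}/4$. For $r=\lceil Cw\rceil$, both $\|G-\Pi_rG\|$ and $\|\chi-\Pi_r\chi\|$ are at most $\eta\|G\|$.

Take $q=(\Pi_r\chi)(\Pi_rG)$, which has degree at most $2r$. Since $|F|\le1$, the function
\[
Fq-G^2=G(\Pi_rG-G)+F(\Pi_r\chi-\chi)\Pi_rG
\]
has $L_1$ norm at most $2\eta\|G\|^2$. Therefore $J(F,q)\ge(e^{-\delta}-2\eta e^{\delta})\|G\|^2\ge e^{-\delta}\epsilon/4$. Finally, $\Pi_r\chi$ is a sum of at most $(s+1)^r$ terms bounded by $1$, so $\|q\|\le(s+1)^r$.
\end{proof}

For case (c) we need a form of the Kahn--Kalai--Linial theorem \cite{KKL88}. The passage to binary digits follows \cite{BKKKL92}.

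\begin{lemma}\label{lem:kkl}
Let $\Phi:[0,1]^s\to[0,1]$ be monotone, and let $\sigma^2=\sum_i\|\Phi_{\{i\}}\|^2$. Then $\Var\Phi\le C\sigma\sqrt s/\log s$, with $C$ universal.
\end{lemma}
\begin{proof}
For a function $g$ on a Boolean cube, let $D_jg$ be half the difference of its values at the two settings of bit $j$. Talagrand's inequality \cite{T94} states that, under the uniform measure,
\[
\Var g\le C\sum_j\frac{\|D_jg\|_2^2}{\log(e\|D_jg\|_2/\|D_jg\|_1)} .
\]
The map $t\mapsto t^2/\log(et/a)$ increases for $t\ge a$. If $0\le g\le1$ and $a_j=\|D_jg\|_1$, then $\|D_jg\|_2^2\le a_j$, so the $j$th term is at most $2a_j/\log(e/a_j)$.

Let $r_{il}\in\{\pm1\}$ encode the $l$th binary digit of $x_i$. Apply the inequality to the conditional expectation of $\Phi$ given the first $L$ digits of every coordinate, and let $L\to\infty$. Since $\Phi$ is nondecreasing in each digit, we get
\[
\Var\Phi\le C\sum_{i,l}\frac{a_{il}}{\log(e/a_{il})},\qquad a_{il}=\int r_{il}\Phi_{\{i\}} .
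\]
Put $\sigma_i=\|\Phi_{\{i\}}\|$, and let $g_1\le\dots\le g_{2^l}$ be the integrals of $\Phi_{\{i\}}$ over the dyadic intervals of length $2^{-l}$. By Cauchy--Schwarz,
\[
a_{il}=\sum_t(g_{2t}-g_{2t-1})\le g_{2^l}-g_1\le2^{(1-l)/2}\sigma_i .
\]
The coordinates with $\sigma_i\le s^{-1/4}$ therefore contribute at most $C\sum_i\sigma_i/\log s\le C\sigma\sqrt s/\log s$. The others contribute at most $Cs^{1/4}\sigma^2$, which obeys the same bound because $\sigma\le1$.
\end{proof}

The next lemma places no bound on the height of $F$ in terms of the constants. This is what removes the dependence on $\epsilon$ for two-valued functions.

\begin{lemma}\label{lem:level}
Let $F:[0,1]^s\to[-1,\infty)$ be bounded and monotone. Suppose that $a\,\mu(F\ge a)\ge\theta$ for some $a,\theta>0$. Then, with constants depending only on $\theta$ and $\delta_0$:
\begin{enumerate}
\item[(i)] $\Gamma_k(F)\ge s^{-Ck}$ for $k=\lceil C(1+\delta^2s)^{1/3}\rceil$;
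\item[(ii)] $\Gamma_1(F)\ge s^{-C}$ if $\delta\le c\log s/\sqrt s$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $a\ge\theta$, $\int F_+\ge\theta$ and $\int F_-\le1$. If $\int F_+\ge2e^{2\delta}\int F_-$, then $J(F,1)\ge e^{-\delta}\theta/2$, and both claims follow. We may therefore assume the opposite, which gives
\[
\int F_+\le C,\qquad\mu(F<0)\ge\int F_-\ge c .
\]
Harris's inequality \cite{H60} states that monotone functions are nonnegatively correlated under a product measure. So, for every bounded monotone $L$,
\begin{equation}\label{eq:harris}
\int(FL)_-=\int F_+L_-+\int F_-L_+\le C\|L\|_1,
\qquad J(F,L)\ge e^{-\delta}\int FL-C\delta\|L\|_1 .
\end{equation}

\textbf{Proof of (ii).} Take the monotone function $L=\sum_iF_{\{i\}}$. Then $\int FL=\|L\|^2$, so by \eqref{eq:harris} it suffices to show $\|L\|\ge c\log s/\sqrt s$. Let $\Phi=\min(F_+,a)/a$. Both $\Phi$ and $F-a\Phi$ are monotone, so their components at $\{i\}$ are nonnegatively correlated. Hence $\|F_{\{i\}}\|\ge a\|\Phi_{\{i\}}\|$. Also, $\Var\Phi\ge\mu(\Phi=0)\mu(\Phi=1)\ge c/a$. Lemma \ref{lem:kkl} now gives the required bound.

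\textbf{Proof of (i).} Visibility decreases with $\delta$, so we may assume $\delta\ge s^{-1/2}$. Let $w=\lceil(\delta^2s)^{1/3}\rceil$ and $M=C_1w$, where the integer constant $C_1$ is chosen in Step 2. If $M>s/2$, we can take $k\ge s$ and $q=\one\{F\ge a\}$. So assume $M\le s/2$.

Let $N=\#\{i:\xi_i=1\}$ and $Z=\sum_i\xi_i=2N-s$. The conditional mean of a monotone function given $N=j$ is nondecreasing in $j$. To see this, add $1/2$ to a uniformly chosen coordinate among those below $1/2$.

\emph{Step 1: the conditional mean of $F$ is nearly flat.} Consider $L=Z$ and $L=Z^{2M+1}$. Both satisfy $\|L\|_1\ge1$ and $\|L\|\le s^{2M+1}$, so we are done if either has $J(F,L)\ge\delta\|L\|_1$. By \eqref{eq:harris}, we may thus assume that both satisfy
\begin{equation}\label{eq:flat}
\int FL\le C\delta\|L\|_1,
\end{equation}
with $C$ independent of $C_1$. Counting the terms in which $M$ distinct indices occur twice each gives
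\[
\int Z^{2M}\ge(2M-1)!!\;s(s-1)\cdots(s-M+1)\ge(Ms/2e)^M .
\]
Let $z_0$ be the least possible value of $Z$ that is at least $\frac12\|Z\|_{2M+1}$. Then $z_0\ge\sqrt{Ms}/5$, and the event $\{|Z|\ge z_0\}$ carries at least half of $\int|Z|^{2M+1}$. Let $v(z)$ be the conditional mean of $F$ given $Z=z$. By the symmetry of $Z$,
\[
\int FZ^{2M+1}=\frac12\int|Z|^{2M+1}\big(v(|Z|)-v(-|Z|)\big)\ge\frac14\big(v(z_0)-v(-z_0)\big)\int|Z|^{2M+1}.
\]
So \eqref{eq:flat} gives $v(z_0)-v(-z_0)\le C\delta$.

\emph{Step 2: choosing a level set and a window.} The difference $v(z_0)-v(-z_0)$ is the integral over $t$ of the corresponding nonnegative differences for $\one\{F\ge t\}$. Hence there is a $t\in[a/2,a]$ such that $U=\{F\ge t\}$ satisfies
\begin{equation}\label{eq:Uflat}
\mu(U\mid Z=z_0)-\mu(U\mid Z=-z_0)\le C\delta/a .
\end{equation}
Put $u_j=\mu(U\mid N=j)$. By \eqref{eq:harris} and \eqref{eq:flat} with $L=Z$, we have $\int F_+Z_+\le C\sqrt s$. Since $F\ge a/2$ on $U$, there is a constant $C_2$, independent of $C_1$, with $\mu(U\cap\{Z>C_2\sqrt s\})\le\theta/(2a)$. But $\mu(U)\ge\theta/a$, and $u_j$ is nondecreasing. Therefore
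\begin{equation}\label{eq:Ulow}
u_j\ge\theta/(2a)\quad\text{whenever }2j-s\ge C_2\sqrt s .
\end{equation}

Let $h=\lceil\sqrt s\rceil$. Starting at the first $j$ covered by \eqref{eq:Ulow}, take $\lceil\sqrt w\rceil$ consecutive windows of $2h$ steps each. Throughout these windows, $0\le2j-s\le(C_2+18)\sqrt{ws}$. Choose $C_1\ge25(C_2+18)^2$, so that this upper bound is at most $\sqrt{Ms}/5\le\min(z_0,s/2)$. By \eqref{eq:Uflat} and \eqref{eq:Ulow}, one of the windows, $[j_0,j_0+2h]$, satisfies
\begin{equation}\label{eq:window}
u_{j_0+2h}-u_{j_0}\le C\delta w^{-1/2}u_{j_0}.
\end{equation}
In particular, $u_{j_0}\le u_j\le Cu_{j_0}$ on this window.

\emph{Step 3: a function of small energy supported on $U$.} Define
\[
b_j=\binom sj2^{-s},\qquad\kappa_j=\Big(1-\frac{|j-j_0-h|}{h}\Big)_+,\qquad\chi_j=\frac{\kappa_j}{\sqrt{b_j}},\qquad G=\chi_N\one_U .
\]
Then $\|G\|^2=\sum_j\kappa_j^2u_j\ge c\,h\,u_{j_0}$. Consider a line in direction $i$ on which exactly $j$ of the other coordinates exceed $1/2$. On this line, $G=\chi_j\one_U+(\chi_{j+1}-\chi_j)\one_U\one\{\xi_i=1\}$. By \eqref{eq:fiber},
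\[
\Var_iG\le2\chi_j^2\,\E_i[\xi_i\one_U]+2(\chi_{j+1}-\chi_j)^2\,\E_i[\one_U\one\{\xi_i=1\}].
\]
Averaged over $i$ and over such lines, the two expectations equal $(u_{j+1}-u_j)/2$ and $u_{j+1}/2$. For each $i$, these lines have measure $\binom{s-1}j2^{1-s}\le2b_j$. Hence
\[
\En(G)\le2s\sum_{j=j_0}^{j_0+2h-1}\Big[\kappa_j^2(u_{j+1}-u_j)+b_j(\chi_{j+1}-\chi_j)^2u_{j+1}\Big].
\]
On the window, $b_j/b_{j+1}=1+(2j-s+1)/(s-j)$ lies in $[1,1+C\sqrt{w/s}]$. Also, $|\kappa_{j+1}-\kappa_j|\le1/h$. So $b_j(\chi_{j+1}-\chi_j)^2\le Cw/s$. Together with \eqref{eq:window} and $\delta\sqrt s\le w^{3/2}$, this gives
\[
\En(G)\le C\big(s\delta w^{-1/2}+hw\big)u_{j_0}\le C\big(\delta\sqrt{s/w}+w\big)\|G\|^2\le Cw\|G\|^2 .
\]

\emph{Step 4: the test function.} Let $\eta>0$ be a small constant. By \eqref{eq:proj}, $\|G-\Pi_rG\|\le\eta\|G\|$ for $r=\lceil Cw\rceil$. Take $q=(\Pi_rG)^2$. Recall that $G$ vanishes outside $U$, that $F\ge a/2\ge\theta/2$ on $U$, and that $F\ge-1$ everywhere. Hence
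\[
J(F,q)\ge\Big(e^{-\delta}\frac a2(1-\eta)^2-e^{\delta}\eta^2\Big)\|G\|^2\ge c\,a\|G\|^2 .
\]
The standard bound $b_j\ge e^{-(2j-s)^2/s}/(s+1)$ shows that $\|G\|_\infty\le s^{Cw}$. By \eqref{eq:proj}, $\|q\|\le\|\Pi_rG\|_\infty\|G\|\le s^{Cw}\|G\|$. Finally, \eqref{eq:Ulow} gives $a\|G\|\ge c\sqrt a\ge c$. Thus $\Gamma_{2r}(F)\ge s^{-Cw}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vis}(b) and (c)]
Let $a=\sqrt{\epsilon/2}$. Then $\mu(|F|\ge a)\ge\epsilon/2$, so by reflection we may assume $\mu(F\ge a)\ge\epsilon/4$. Lemma \ref{lem:level} applies with $\theta=a\epsilon/4$.

Now suppose that $F$ takes at most two values. We have $\int|F|\ge\epsilon$. If one of $\int F_+$ and $\int F_-$ is at least $2e^{2\delta}$ times the other, then $q=1$ or $q=-1$ gives $J(F,q)\ge c\epsilon$. Otherwise, after reflection, $F=a_0$ on a set $U$ and $F=-b_0$ elsewhere, where
\[
a_0\ge b_0\ge\int F_-\ge c\epsilon,\qquad a_0\mu(U)\ge c\,b_0(1-\mu(U)).
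\]
Hence $(a_0/b_0)\mu(U)\ge\max\{\mu(U),c(1-\mu(U))\}\ge c$. Lemma \ref{lem:level} therefore applies to $F/b_0$ with $\theta$ depending only on $\delta_0$, and $\Gamma_k(F)=b_0\Gamma_k(F/b_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
\textbf{Cost.} In a correction, let $\sigma$ be the function equal to $\operatorname{sign}(e_R)$ on each part $R$. Then $\E[(f-g)\sigma]\ge2/m-1/m$, so
\[
\|f-g-\sigma/m\|_P^2\le\|f-g\|_P^2-1/m^2 .
\]
Truncation does not increase the error. There are thus at most $m^2$ corrections, the loop ends through its stopping rule, and $|B|\le sm^2$.

Each round examines at most $(sm^2+1)^s(d+1)^{\min(k,s)}$ sets. So $Q\le m^{O(s)}d^{\min(k,s)}$, while $1/\tau=m^{O(s)}$. Given samples, answer the queries of each round by averages over a fresh batch of size $\lceil2\tau^{-2}\log(2Qd)\rceil$. By Hoeffding's inequality, all answers are valid with probability at least $1-1/d$. This proves the bounds on cost, sample size and time.

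\textbf{Accuracy.} At termination, every examined set $S$ has $\sum_R|\E[(f-g)\one_R]|\le3/m$. The conditional expectation of $f-g$ given $\mathcal P(g,S)$ is bounded by $1$, so its squared $L_2(P)$ norm is at most $3/m$. Hence
\begin{equation}\label{eq:stop}
|\E[(f-g)\phi]|\le\sqrt{3/m}\,\|\phi\|_P\quad\text{for every $\mathcal P(g,S)$-measurable }\phi .
\end{equation}

Let $\nu$ be the law under which $X_{A^c}$ keeps its distribution and $X_A$ is uniform and independent of it. Assumption \ref{ass} says that $e^{-\delta}\le dP/d\nu\le e^\delta$. On each cell of $[0,1]^A$, let $\bar f$ equal the value of $f$ at the lower corner. Then $\bar f$ is monotone, and it takes at most two values if $f$ does. The cells form at most $sm^{s-1}$ diagonal chains, and along each chain the oscillations of $f$ sum to at most $1$. So $\|f-\bar f\|_\nu^2\le s/m$.

Suppose that $\|f-g\|_P^2>\epsilon$. For our choice of $m$, we then have $\|\bar f-g\|_\nu^2\ge2\epsilon'$. Let $H=A\setminus B$. Fixing all coordinates outside $H$ turns $\bar f-g$ into a monotone function $F$ of $x_H$ with values in $[-1,1]$. It is determined by the value of $g$ and the cell of $x_{A\cap B}$. With $\nu$-probability at least $\epsilon'$, it satisfies $\|F\|^2\ge\epsilon'$.

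For each such $F$, regarded as a function of $s$ variables, Theorem \ref{thm:vis} gives a function $q_F$ of degree at most $k$ with
\[
\|q_F\|\le1,\qquad J(F,q_F)\ge\gamma:=\tfrac12\epsilon's^{-Ck}.
\]
Replace $q_F$ by its conditional expectation given the cell of $x_H$. This does not increase its degree or its norm. It does not decrease $J(F,q_F)$, because $F$ is constant on these cells and the integrand of $J$ is concave in $q$. For all other $F$, put $q_F=0$.

Define $\psi(x)=q_F(x_H)$. Then $\|\psi\|_\nu\le1$. Integrating first over $x_H$, with $p=dP/d\nu$, gives $\E[(\bar f-g)\psi]\ge\epsilon'\gamma$. Therefore
\[
\E[(f-g)\psi]\ge\epsilon'\gamma-e^{\delta}\sqrt{s/m}.
\]
On the other hand, the Hoeffding decomposition in $x_H$ writes $\psi$ as a sum of at most $(s+1)^k$ functions $\psi_T$, with $T\subseteq H$ and $|T|\le k$. Each has $\|\psi_T\|_P\le e^{\delta/2}$ and is measurable with respect to $\mathcal P(g,S)$ for $S=(A\cap B)\cup T$. These sets were all examined. By \eqref{eq:stop},
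\[
\E[(f-g)\psi]\le(s+1)^ke^{\delta/2}\sqrt{3/m}.
\]
The two bounds contradict each other when $m\ge(s^k/\epsilon)^C$ with $C$ large enough.

\textbf{Support.} If $i\in A\setminus B$, then $g$ does not depend on $x_i$. So $\int\Var_if\le\|f-g\|_\nu^2\le e^\delta\epsilon$.
\end{proof}

\section{Proofs for hardness}
We use the following forms of hypercontractivity \cite[Chapter 9]{O14}. For functions on $\{\pm1\}^s$ under the uniform measure,
\begin{equation}\label{eq:hyper}
\|q\|_4\le3^{r/2}\|q\|\ \text{ if $q$ has degree at most $r$},\qquad\|\Pi_rg\|\le3^{r/2}\|g\|_{4/3}\ \text{ for all }g .
\end{equation}
The function $f$ will be a random monotone DNF of the kind introduced by Talagrand \cite{T96}, but with terms of size much smaller than $\sqrt s$. We first reweight it so that it is hidden on average over the choice of terms. We then correct the weights so that it is hidden exactly.

\begin{proof}[Proof of Theorem \ref{thm:hide}]
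It suffices to construct $f$ and $p$ on $\{\pm1\}^s$ such that
\begin{equation}\label{eq:goal}
\Pi_k\big(p\,\one\{f=y\}\big)=\tfrac12\qquad\text{for }y=0,1 .
\end{equation}
Indeed, composing with $\xi_i=\operatorname{sign}(x_i-1/2)$ then gives the required pair on $[0,1]^s$. By ignoring one coordinate, we may assume that $s$ is even. Put
\[
w=\lceil C_1(k+\log s)\rceil,\qquad\beta=\frac{4w}{\sqrt s},\qquad R=\frac{\delta}{8\beta},\qquad\zeta=2\cdot3^k(3/4)^{w/2}+3\beta e^{-R^2/4}.
\]
Choose the universal constant $C_1$ large, and then $c_0$ small. Condition \eqref{eq:cond} gives $\delta\ge s^{-1/2}$, and it makes $R^2/k=\delta^2s/(1024\,kw^2)$ as large as we wish. We can therefore ensure that
\begin{equation}\label{eq:zeta}
w\le s/50,\qquad\zeta\le3^{-k}\delta/48 .
\end{equation}

\emph{Step 1: the random function.} Select each $w$-element subset $T\subseteq[s]$ independently with probability $\pi=1-2^{-1/\binom{s/2}{w}}$. Let $f(\xi)=1$ if $\xi_i=1$ for all $i$ in some selected set, and let $f(\xi)=0$ otherwise. This function is monotone. The expected number of selected sets is
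\begin{equation}\label{eq:terms}
\pi\binom sw\le\binom sw\Big/\binom{s/2}w\le\Big(\frac{s}{s/2-w}\Big)^w\le2.1^w .
\end{equation}
In this proof, $\E$ refers to the random selection. Let $Z=\sum_i\xi_i$. Then
\[
\bar f(\xi):=\E f(\xi)=1-2^{-\lambda},\qquad\lambda=\binom{(s+Z)/2}{w}\Big/\binom{s/2}w=\prod_{t=0}^{w-1}\Big(1+\frac{Z}{s-2t}\Big).
\]
If $w|Z|/s\le1/4$, then $|\bar f-1/2|\le|\lambda-1|\le e^{2w|Z|/s}-1\le4w|Z|/s$. The resulting bound is trivial when $w|Z|/s>1/4$. So $|\bar f-1/2|\le\beta|Z|/\sqrt s$ everywhere.

Let $\tilde f$ be $\bar f$ truncated to $[\frac12-\frac\delta8,\frac12+\frac\delta8]$. Then $|\bar f-\tilde f|\le\beta(|Z|/\sqrt s-R)_+$. By Hoeffding's inequality,
\begin{equation}\label{eq:tail}
\|\bar f-\tilde f\|^2\le\beta^2\int_0^\infty4t\,e^{-(R+t)^2/2}\,dt\le4\beta^2e^{-R^2/2}.
\end{equation}

\emph{Step 2: approximate hiding.} Define
\[
g_1=\frac{f}{2\tilde f},\qquad g_0=\frac{1-f}{2(1-\tilde f)} .
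\]
The function $g_y$ vanishes outside $U_y=\{f=y\}$, and on $U_y$ it lies in $[1-\delta/3,1+\delta/3]$. The denominators are deterministic and at least $3/4$. So \eqref{eq:tail} gives $\|\E g_y-\frac12\|\le3\beta e^{-R^2/4}$.

Changing whether one set $T$ is selected changes $g_y$ by a function $\Delta_T$ with $|\Delta_T|\le4/3$, supported on a subcube of measure $2^{-w}$. By \eqref{eq:hyper}, $\|\Pi_{2k}\Delta_T\|^2\le2\cdot9^k2^{-3w/2}$. Apply the Efron--Stein variance inequality to each Fourier coefficient of $g_y$ of degree at most $2k$, and sum. Using \eqref{eq:terms}, we obtain
\[
\E\|\Pi_{2k}(g_y-\E g_y)\|^2\le\sum_T\pi(1-\pi)\,\E\|\Pi_{2k}\Delta_T\|^2\le2\cdot9^k(3/4)^w .
\]
Summing over $y$ shows that some selection, which we now fix, satisfies
\begin{equation}\label{eq:approx}
\|\Pi_{2k}g_y-\tfrac12\|\le\zeta\qquad\text{for }y=0,1 .
\end{equation}

\emph{Step 3: exact hiding.} Let $q$ have degree at most $k$, with $\|q\|=1$. Then $q^2$ has degree at most $2k$, and $\|q^2\|\le3^k$ by \eqref{eq:hyper}. By \eqref{eq:zeta} and \eqref{eq:approx}, $\int g_yq^2\ge\frac12-3^k\zeta\ge\frac13$. Hence $\int_{U_y}q^2\ge\frac14$. H\"older's inequality gives $\int_{U_y}q^2\le(\int_{U_y}|q|)^{2/3}(\int q^4)^{1/3}$, and therefore $\int_{U_y}|q|\ge3^{-k}/8$.

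It follows that every $q$ of degree at most $k$ satisfies
\[
\Big|\int(\tfrac12-g_y)q\Big|\le\zeta\|q\|\le8\cdot3^k\zeta\int_{U_y}|q|\le\frac\delta6\int_{U_y}|q| .
\]
By the Hahn--Banach theorem in $L_1(U_y)$, there is a function $h_y$ supported on $U_y$, with $|h_y|\le\delta/6$, such that $\int h_yq=\int(\frac12-g_y)q$ for all such $q$. Put $p=g_0+h_0+g_1+h_1$. Then $|p-1|\le\delta/2$, and $p\,\one\{f=y\}=g_y+h_y$ satisfies \eqref{eq:goal}. In particular, $\int p=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:order}]
For the upper bounds, apply Theorem \ref{thm:vis}(b) and (c) to the nonzero two-valued function $F=f-\E f(X)$. There is a $q$ of degree at most $k$ with $\E[F(X)q(X)]>0$. So $f(X)$ is correlated with a function of at most $k$ coordinates.

For the lower bound, we may assume $\delta\le1$, since $k^\star$ is nondecreasing in $\delta$ and constants may depend on $\delta_0$. Let $k=\lfloor c\min\{\delta^2s/\log^2s,(\delta^2s)^{1/3}\}\rfloor$ with $c$ small. If $k\ge1$, then \eqref{eq:cond} holds, and Theorem \ref{thm:hide} gives $k^\star\ge k+1$. If $k=0$, this inequality is trivial.
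\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sq}]
We use the standard second moment argument for statistical queries; see \cite{FGRVX17}. Let $A$ be a uniformly random $s$-element subset of $[d]$. Under $P_A$, let $X_A$ have the density $p$ of Theorem \ref{thm:hide}, let the other coordinates be independent and uniform, and let $Y=f(X_A)$. Under $P_0$, let $X$ be uniform and let $Y$ be an independent fair bit. Write
\[
\frac{dP_A}{dP_0}(x,y)=2p(x_A)\one\{f(x_A)=y\}=1+H_A(x,y).
\]
Since $p\le3/2$, we have $\E_0H_A^2\le2$. By \eqref{eq:goal}, the Hoeffding decomposition of $H_A$ in $x$ involves only sets $T\subseteq A$ with $|T|>k$.

Fix $\phi$ with $|\phi|\le1$, and let $\phi_T$ be its Hoeffding components in $x$. By Cauchy--Schwarz,
\[
(\E_A\phi-\E_0\phi)^2\le2\sum_{T\subseteq A,\ |T|>k}\E_0\phi_T^2 .
\]
A given $T$ lies in $A$ with probability at most $(s/d)^{|T|}$. So Markov's inequality gives
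\begin{equation}\label{eq:markov}
\mathbb P\big(|\E_A\phi-\E_0\phi|>t\big)\le2t^{-2}(s/d)^{k+1}.
\end{equation}

Let the oracle answer $\E_0\phi$ whenever this is a valid answer, and $\E_A\phi$ otherwise. Fix the internal randomness of the algorithm, and consider the run in which every answer is $\E_0\phi$. Its queries and its output $\hat f$ do not depend on $A$, and we may truncate $\hat f$ to $[0,1]$. The function $\phi^\star(x,y)=(y-\hat f(x))^2$ has $\E_0\phi^\star\ge1/4$, and $\E_A\phi^\star$ is the error of $\hat f$ under $P_A$.

Apply \eqref{eq:markov} with $t=\tau$ to the queries of this run, and with $t=1/20$ to $\phi^\star$. Except with probability $2(Q\tau^{-2}+400)(s/d)^{k+1}$, this run is the actual one and its error is at least $1/5$. A successful algorithm needs the exceptional probability to be at least $1/2$, which gives the claimed bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
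For fixed $\epsilon$, the factor in Theorem \ref{thm:alg} is $K=s^{O(ks)}$. This is $d^{O(k)}$ because $s\log s\le\log d$. Cases (b) and (c) then give the upper bounds.

For the lower bounds, we may replace $\delta$ by $\min(\delta,1)$. In (i) and (ii), condition \eqref{eq:cond} holds with $k=\lfloor c(\delta^2s)^{1/3}\rfloor\to\infty$. In (iii), it holds for some $k\to\infty$. Since $d/s=d^{1-o(1)}$, Theorem \ref{thm:sq} completes the proof.
\end{proof}

\end{document}
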